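\documentclass[11pt]{article}
\usepackage{a4}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Closedness type conditions for the range of the sum of two maximal monotone operators in general Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.} Bo\c t and Grad characterized the surjectivity of $S(p+\cdot)+T(\cdot)$, for maximal monotone operators $S$ and $T$ on a reflexive Banach space, by a closedness type condition on their representative functions. We determine what this condition yields in an arbitrary Banach space. For operators of type (D) it is equivalent to the surjectivity of the sum of their extensions to the bidual, whether it is read in the norm or in the weak$^*$ topology. With no interiority assumption, it implies that the original sum has dense range and is maximal monotone over a dense open subset of the dual. The range is residual if the bounded subsets of the domain of the sum are dentable, and it is the whole dual if they are relatively weakly compact. We show that these conclusions are sharp, and we also give a version for operators that are not of type (D).

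\section{Introduction}

Let $S$ and $T$ be maximal monotone operators on a Banach space $X$, let $p\in X$ and put $M=S(p+\cdot)+T(\cdot)$. For reflexive $X$, the surjectivity of such sums was obtained from interiority type conditions on representative functions in \cite{ML, SS, Z}. Bo\c t and Grad \cite{BG} replaced these by a weaker condition of closedness type. They proved that $p^*\in R(M)$ if and only if two domains intersect and a certain infimal convolution is lower semicontinuous and exact at $(p^*,p)$ (\cite[Theorem 3]{BG}). Their surjectivity criteria \cite[Corollary 4, Theorems 5 and 8]{BG} follow from this.

Without reflexivity the solutions delivered by Fenchel duality lie in $X^{**}$. Rocco and Mart\'inez-Legaz \cite{RM} used this duality to describe the range of the sum of the bidual extensions of two operators of type (D). To our knowledge, the way back to the original operators has so far required a condition of Attouch--Br\'ezis type, which makes the sum maximal monotone of type (D) (cf. \cite{MAS, RM, VZ}). Exact solvability is known when the sum is even maximal in $X^{**}\times X^*$ (cf. \cite{Yao}). For general operators, coercivity does not give a dense range \cite{G2}, and according to the recent preprints \cite{B26, Yang} Rockafellar's interiority condition does not give maximality of the sum. The route through maximality is not available under the condition of \cite{BG}: we shall see that this condition allows sums whose closure is not maximal monotone, already in $\R^2$.

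In this paper we remove the reflexivity assumption from \cite{BG} without adding any qualification condition. Our main result, Theorem 7, deals with operators of type (D) and an open set $U\subseteq X^*$. It states that the closedness type condition holds at all points of $U$ exactly when $U$ lies in the range of the sum of the bidual extensions, and that $R(M)$ is then dense in $U$. It is derived from Theorem 6, which is valid for all maximal monotone operators. As a consequence, the surjectivity criterion of \cite{BG} remains true for operators of type (D) as soon as the bounded subsets of $(D(S)-p)\cap D(T)$ are relatively weakly compact. We then show that, for such operators, the condition always yields a residual range if and only if $X$ has the Radon--Nikod\'ym property, and that it always yields surjectivity if and only if $X$ is reflexive. Subdifferentials and finite sums of compositions are treated as applications.

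The proofs rest on the observation that exactness on an open set can take the place of a qualification condition. By Baire's theorem the dual solutions can be chosen locally bounded on a dense open set, and there Ekeland's principle produces solutions in $X$.

\section{Preliminaries}

Throughout, $X$ is a real Banach space with closed unit ball $B_X$, regarded as a subspace of $X^{**}$. The pairing of $v\in X^*$ with $\xi\in X^{**}$ is written $\la v,\xi\ra$, and $c(x,v)=\la v,x\ra$ on $X\times X^*$. Topological terms refer to the norm unless another topology is named. The conjugate of a function $f$ on $X\times X^*$ is defined on $X^*\times X^{**}$ by
$$f^*(v,\xi)=\sup\{\la v,x\ra+\la x^*,\xi\ra-f(x,x^*):(x,x^*)\in X\times X^*\}.$$
We also write $\hat f(x,x^*)=f(x,-x^*)$ and $f^\circ(x,x^*)=f^*(x^*,x)$. The infimal convolution $f\square g(a)=\inf_z[f(z)+g(a-z)]$ is \textit{exact} at $a$ if this infimum is attained. The first statement collects the Moreau--Rockafellar formula and Fenchel's duality theorem (cf. \cite{RB}).\\

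\textbf{Proposition 1.} {\it Let $f,g$ be proper convex lower semicontinuous functions on a Banach space with $\dom f\cap\dom g\neq\emptyset$. Then $(f+g)^*$ is the weak$^*$ lower semicontinuous hull of $f^*\square g^*$. If $g$ is finite and continuous, then $f^*\square g^*$ is exact everywhere and equals $(f+g)^*$.}\\

A bounded set $A\subseteq X$ is \textit{dentable} if it has nonempty slices $\{x\in A:\la d,x\ra>\tau\}$, $d\in X^*$, $\tau\in\R$, of arbitrarily small diameter. The space $X$ has the \textit{Radon--Nikod\'ym property} if all its nonempty bounded subsets are dentable.\\

\textbf{Proposition 2.} {\it
\begin{enumerate}
\item[(i)] {\rm (James \cite{J})} A nonempty bounded closed convex subset of $X$ on which every $d\in X^*$ attains its supremum is weakly compact.
\item[(ii)] {\rm (Bourgain and Stegall, cf. \cite[Theorem 3.5.5]{Bo})} If $X$ lacks the Radon--Nikod\'ym property, then it contains a nonempty bounded closed convex set $C$ such that the functionals attaining their supremum on $C$ form a set of first category in $X^*$.
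\end{enumerate}}

Let $T:X\rightrightarrows X^*$ be monotone, with domain $D(T)$, range $R(T)$ and graph $G(T)$. A pair $(\xi,v)\in X^{**}\times X^*$ is \textit{monotonically related} to a set $\Gamma\subseteq X\times X^*$ if $\la v-y^*,\xi-y\ra\geq0$ for all $(y,y^*)\in\Gamma$. The pairs monotonically related to $G(T)$ form the graph of the \textit{Gossez extension} $\overline T:X^{**}\rightrightarrows X^*$. A maximal monotone operator $T$ is of \textit{type (D)} if
$$\inf\{\la v-y^*,\xi-y\ra:(y,y^*)\in G(T)\}\leq0\quad\forall(\xi,v)\in X^{**}\times X^*.$$
This is Simons' condition (NI), which is equivalent to Gossez's original definition by \cite{MAD}. All maximal monotone operators on reflexive spaces are of type (D). In any Banach space so are the subdifferentials of proper convex lower semicontinuous functions (cf. \cite{G1}), in particular the normal cones $N_C$ of nonempty closed convex sets and the duality map $J=\partial\frac12\|\cdot\|^2$.

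For maximal monotone $T$, the family ${\cal F}_T$ of \textit{representative functions} consists of the convex lower semicontinuous functions $f_T\geq c$ that agree with $c$ on $G(T)$. It contains the \textit{Fitzpatrick function}
$$\varphi_T(x,x^*)=\la x^*,x\ra-\inf\{\la x^*-y^*,x-y\ra:(y,y^*)\in G(T)\}.$$

\textbf{Proposition 3.} {\it
\begin{enumerate}
\item[(i)] {\rm (cf. \cite{BS, F})} If $T$ is maximal monotone and $f_T\in{\cal F}_T$, then $f_T\geq\varphi_T$ and $f_T^\circ\in{\cal F}_T$, and $f_T$ agrees with $c$ only on $G(T)$.
\item[(ii)] {\rm (cf. \cite{MAD})} If $T$ is moreover of type (D), then $f_T^*(v,\xi)\geq\la v,\xi\ra$ on $X^*\times X^{**}$, with equality if and only if $v\in\overline T\xi$.
\item[(iii)] {\rm (cf. \cite{MAS})} A monotone operator $T$ with closed graph is maximal monotone of type (D) if and only if $R(T(p+\cdot)+J)$ is dense in $X^*$ for every $p\in X$.
\end{enumerate}}

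We shall also use the classical local boundedness argument in the following form.\\

\textbf{Lemma 4.} {\it Let $v_j\to v$ in $X^*$ and $\xi_j\in X^{**}$. If for each $w$ near $v$ there is $\eta\in X^{**}$ with $\inf_j\la v_j-w,\xi_j-\eta\ra>-\infty$, then $(\xi_j)$ is bounded.}\\

\textbf{Proof.} Put $a_j=1+\|v_j-v\|\,\|\xi_j\|$. The hypothesis with $w=v+d$ gives $\sup_j\la d,\xi_j\ra/a_j<+\infty$ for all small $d\in X^*$. By the uniform boundedness principle, $\|\xi_j\|\leq Ka_j$ for some $K$ and all $j$. Hence $\|\xi_j\|\leq2K$ as soon as $K\|v_j-v\|\leq1/2$.\hfill$\Box$

\section{Range results for the sum in general Banach spaces}

We begin with the statement that brings solutions from $X^{**}$ back to $X$. It is formulated for a general convex function, since it will be used again in Section 4.\\

\textbf{Proposition 5.} {\it Let $Y$ be a Banach space, $U\subseteq X^*$ a nonempty open set and $F:X^*\times X^{**}\times Y^*\to\R\cup\{+\infty\}$ a convex weak$^*$ lower semicontinuous function such that
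\begin{equation}\label{min}
\min_{\xi\in X^{**},\,y^*\in Y^*}\big[F(v,\xi,y^*)-\la v,\xi\ra\big]=0\quad\forall v\in U,
\end{equation}
the minimum being attained. For $v\in U$ let $\Phi(v)$ be the set of the components $\xi$ of the minimizers, and put $\Gamma=\{(x,v)\in X\times U:x\in\Phi(v)\}$. Then $\Phi$ is monotone and locally bounded on $U$, and the following statements hold.
\begin{enumerate}
\item[(i)] The set of those $v\in U$ with $\Phi(v)\cap X\neq\emptyset$ is dense in $U$. Moreover, there are an open ball $W\subseteq U$ and $n\geq1$ such that the minimum in \eqref{min} is attained in $nB_X\times nB_{Y^*}$ for all $v$ in a dense subset of $W$.
\item[(ii)] There is a dense open subset $V$ of $U$ such that $\xi\in\Phi(v)$ whenever $(\xi,v)\in X^{**}\times V$ is monotonically related to $\Gamma$.
\item[(iii)] Let $v\in U$. If every bounded sequence $(x_j)$ with $(x_j,v_j)\in\Gamma$ and $v_j\to v$ has a weak cluster point in $X$, then $\Phi(v)\subseteq X$.
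\item[(iv)] Suppose that the nonempty bounded subsets of the projection of $\Gamma$ onto $X$ are dentable. Then, for all $v$ in a dense $G_\delta$ subset of $U$, $\Phi(v)$ consists of one point $x\in X$, and $x_j\to x$ whenever $(x_j,v_j)\in\Gamma$ and $v_j\to v$.
\end{enumerate}}

\textbf{Proof.} Let $v,w\in U$, $\xi\in\Phi(v)$ and $\eta\in\Phi(w)$. For small $t>0$ we have $v+t(w-v)\in U$, so \eqref{min} and the convexity of $F$ give
$$\la v+t(w-v),\xi+t(\eta-\xi)\ra\leq(1-t)\la v,\xi\ra+t\la w,\eta\ra .$$
This means $t(1-t)\la w-v,\eta-\xi\ra\geq0$. Thus $\Phi$ is monotone, and it is locally bounded by Lemma 4.

\smallskip
(i) \textit{Step 1: bounded minimizers.} For $v\in U$ and an integer $n\geq1$ put
$$\Phi_n(v)=\{\xi\in nB_{X^{**}}:F(v,\xi,y^*)\leq\la v,\xi\ra\mbox{ for some }y^*\in nB_{Y^*}\}.$$
This is a convex weak$^*$ compact subset of $\Phi(v)$. The two balls are weak$^*$ compact, $F$ is weak$^*$ lower semicontinuous and the pairing is norm$\times$weak$^*$ continuous on $X^*\times nB_{X^{**}}$. Therefore
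\begin{equation}\label{cluster}
v_j\to v\mbox{ in }U,\ \xi_j\in\Phi_n(v_j)\ \Longrightarrow\ (\xi_j)\mbox{ has a weak$^*$ cluster point in }\Phi_n(v).
\end{equation}
So the sets $\{v\in U:\Phi_n(v)\neq\emptyset\}$ are closed in $U$, and they cover $U$. Denote their interiors by $V_n$. By Baire's theorem, $V=\bigcup_nV_n$ is dense in $U$. To obtain (i) it suffices to fix $n$ with $V_n\neq\emptyset$ and to prove that
\begin{equation}\label{dense}
\{v\in V_n:\Phi_n(v)\cap X\neq\emptyset\}\mbox{ is dense in }V_n.
\end{equation}

\textit{Step 2: approximate solutions in $X$.} Define $H(w,\eta)=\min\{F(w,\eta,y^*):\|y^*\|\leq n\}$ if $\|\eta\|\leq n$, and $H(w,\eta)=+\infty$ otherwise. Minimizing over a compact set preserves lower semicontinuity, so $H$ is proper, convex and weak$^*$ lower semicontinuous on $X^*\times X^{**}$. Hence $H=k^*$ for the proper convex lower semicontinuous function
$$k(x,v)=\sup_{w,\eta}\big[\la w,x\ra+\la v,\eta\ra-H(w,\eta)\big],\quad(x,v)\in X\times X^*.$$
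By \eqref{min}, $H(w,\eta)\geq\la w,\eta\ra$ whenever $w\in U$.

Fix $v\in V_n$. The function $g(w)=\min\{H(w,\eta)-\la v,\eta\ra:\|\eta\|\leq n\}$ is again proper, convex and weak$^*$ lower semicontinuous. It satisfies $g(v)=0$ and $k(x,v)=\sup_w[\la w,x\ra-g(w)]$. The Fenchel--Moreau theorem gives $0=g(v)=\sup_{x\in X}[\la v,x\ra-k(x,v)]$. With $e=k-c$ this reads
\begin{equation}\label{inf}
\inf_{x\in X}e(x,v)=0\quad\forall v\in V_n.
\end{equation}

\textit{Step 3: exact solutions in $X$.} Let $B=v_0+rB_{X^*}\subseteq V_n$, $r>0$, and give $X\times X^*$ the sum norm. By \eqref{inf}, $e\geq0$ on $X\times B$ and there is $z_0=(x_0,v_0)$ with $e(z_0)<r^2/16$. Ekeland's principle \cite{E}, applied to $\sqrt e$ on $X\times B$, provides $z=(x,v)\in X\times B$ such that, with $s=\sqrt{e(z)}$,
\begin{equation}\label{ek}
4s+\|z-z_0\|<r\quad\mbox{and}\quad\sqrt{e(z')}\geq s-\tfrac14\|z'-z\|\quad\forall z'\in X\times B.
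\end{equation}
Thus $z$ is an interior point of $X\times B$, and on this set
$$e(z')\geq s^2+2s\big(\sqrt{e(z')}-s\big)\geq e(z)-\tfrac s2\|z'-z\|.$$
Given any $z'=(x',v')\in X\times X^*$, use this at $z+t(z'-z)$, divide by $t$ and let $t\downarrow0$. Since $k$ is convex, we get
$$k(z')-k(z)\geq\la v,x'-x\ra+\la v'-v,x\ra-\tfrac s2\|z'-z\|.$$
By the subdifferential sum rule there are $a\in X^*$ and $\theta\in X^{**}$ with $\|a\|,\|\theta\|\leq s/2$ and $(v+a,x+\theta)\in\partial k(z)$, that is,
\begin{equation}\label{young}
k(x,v)+H(v+a,x+\theta)=\la v+a,x\ra+\la v,x+\theta\ra.
\end{equation}
The first inequality in \eqref{ek} shows that $v+a\in B\subseteq U$, so $H(v+a,x+\theta)\geq\la v+a,x+\theta\ra$. Inserting this in \eqref{young} yields
$$s^2=k(x,v)-\la v,x\ra\leq-\la a,\theta\ra\leq s^2/4.$$
Hence $s=0$, $a=0$ and $\theta=0$. Now \eqref{young} says that $H(v,x)=\la v,x\ra$, i.e. $x\in\Phi_n(v)$. As $v\in B$, this proves \eqref{dense}.

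\smallskip
(ii) Let $v\in V_n$, let $(\xi,v)$ be monotonically related to $\Gamma$ and let $d\in X^*$. By \eqref{dense} there are $d_j\to d$ and, for large $j$, points $x_j\in\Phi_n(v+d_j/j)\cap X$. Then $\la d_j,x_j-\xi\ra\geq0$, so \eqref{cluster} gives $\xi_d\in\Phi_n(v)$ with $\la d,\xi\ra\leq\la d,\xi_d\ra$. Thus no $d$ strictly separates $\xi$ from the convex weak$^*$ compact set $\Phi_n(v)$, and $\xi\in\Phi_n(v)$.

\smallskip
(iii) Let $K$ be the closed convex set of all $x\in X$ for which $(x,v)$ is monotonically related to $\Gamma$. Given $d\in X^*$, use (i) to choose $(x_j,v+d_j/j)\in\Gamma$ with $d_j\to d$. The sequence $(x_j)$ is bounded, since $\Phi$ is locally bounded, so it has a weak cluster point $x_d\in X$. The monotonicity of $\Gamma$ gives $x_d\in K$. Every $\xi\in K\cup\Phi(v)$ satisfies $\la d_j,x_j-\xi\ra\geq0$, hence
\begin{equation}\label{james}
\la d,\xi\ra\leq\la d,x_d\ra\quad\forall\xi\in K\cup\Phi(v).
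\end{equation}
So every $d$ attains its supremum on $K$. In particular $K$ is bounded, and by Proposition 2(i) it is weakly compact, hence weak$^*$ closed in $X^{**}$. Now \eqref{james} and separation give $\Phi(v)\subseteq K$.

\smallskip
(iv) For open $O\subseteq U$ write $A(O)=\{x:(x,v)\in\Gamma\mbox{ for some }v\in O\}$. For $\varepsilon>0$ let $O_\varepsilon$ be the union of all open $O\subseteq U$ with $\diam A(O)\leq\varepsilon$. We show that $O_\varepsilon$ meets every nonempty open $O\subseteq U$. After shrinking $O$, the nonempty set $A(O)$ is bounded. Take a slice $\{x\in A(O):\la d,x\ra>\tau\}$ of diameter at most $\varepsilon$, a point $x_0$ in it, $v_0\in O$ with $(x_0,v_0)\in\Gamma$, and $t>0$ with $v_1=v_0+td\in O$. For $(x,v)\in\Gamma$ with $v\in O$,
$$0\leq\la v-v_0,x-x_0\ra\leq t\la d,x-x_0\ra+\|v-v_1\|\diam A(O).$$
So $x$ lies in the slice if $v$ is close enough to $v_1$, which gives $v_1\in O_\varepsilon$.

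Consequently $\bigcap_mO_{1/m}$ is a dense $G_\delta$ subset of $U$. For $v$ in this set, all sequences $(x_j)$ with $(x_j,v_j)\in\Gamma$ and $v_j\to v$ converge to one and the same $x\in X$. Then \eqref{james} holds with $x_d=x$ for every $d$, whence $\Phi(v)=\{x\}$.\hfill$\Box$\\

\textit{Remark 1.} Step 3 is a local form of the Br\o ndsted--Rockafellar property established in \cite{MAB, VZ} for convex functions which, together with their conjugates, majorize the duality product everywhere. The separation argument in (ii) and Kenderov's slicing argument in (iv) are classical (cf. \cite{P}). What makes these tools applicable here is the truncation in Steps 1 and 2, as $\inf_{y^*}F(\cdot,\cdot,y^*)$ is not assumed to be weak$^*$ lower semicontinuous.\\

For the rest of this section $S,T:X\rightrightarrows X^*$ are maximal monotone, $p\in X$ and
$$M=S(p+\cdot)+T(\cdot),\qquad\widetilde M=\overline S(p+\cdot)+\overline T(\cdot).$$
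For $f_S\in{\cal F}_S$, $f_T\in{\cal F}_T$ and $p^*\in X^*$ we consider, now on $X^*\times X^{**}$, the function used in \cite{BG},
$$h_{p^*}=f_S^*\square\big(\hat f_T^*+\la(p^*,p),(\cdot,\cdot)\ra\big),$$
where the linear term is $(u^*,\eta)\mapsto\la u^*,p\ra+\la p^*,\eta\ra$. The condition of \cite[Theorem 3]{BG} on the pair $(f_S,f_T)$ is
\begin{center}
$(C_{p^*})$ \begin{tabular}{|l}
$\dom f_S\cap(\dom\hat f_T+(p,p^*))\neq\emptyset$, and at $(p^*,p)$ the function $h_{p^*}$\\
is exact and norm lower semicontinuous.
\end{tabular}
\end{center}
We denote by $(C^*_{p^*})$ the stronger condition in which weak$^*$ lower semicontinuity is required.\\

\textit{Remark 2.} To rewrite these conditions, introduce the convex functions
\begin{align*}
P(v,x,u^*)&=f_S(p+x,v-u^*)-\la v-u^*,p\ra+f_T(x,u^*),\\
F(v,\xi,u^*)&=f_S^*(v-u^*,p+\xi)-\la v-u^*,p\ra+f_T^*(u^*,\xi),
\end{align*}
where $v,u^*\in X^*$, $x\in X$ and $\xi\in X^{**}$. The first is lower semicontinuous and the second is weak$^*$ lower semicontinuous. We have
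\begin{equation}\label{split}
F(v,\xi,u^*)-\la v,\xi\ra=\big[f_S^*(v-u^*,p+\xi)-\la v-u^*,p+\xi\ra\big]+\big[f_T^*(u^*,\xi)-\la u^*,\xi\ra\big],
\end{equation}
and likewise for $P$. By Proposition 3(i), for $x\in X$ both $P(v,x,u^*)$ and $F(v,x,u^*)$ are at least $\la v,x\ra$, and for each of them equality means that $v-u^*\in S(p+x)$ and $u^*\in Tx$. Applying Young's inequality to the two brackets in \eqref{split}, and using $f_S\geq\varphi_S$, $f_T\geq\varphi_T$ for $P$, we get for all $(y,w)\in G(M)$
\begin{equation}\label{fitz}
F(v,\xi,u^*)-\la v,\xi\ra\geq-\la v-w,\xi-y\ra,\qquad P(v,x,u^*)-\la v,x\ra\geq-\la v-w,x-y\ra.
\end{equation}
Put
$$\alpha(v)=\inf_{x,u^*}\big[P(v,x,u^*)-\la v,x\ra\big]\geq0,\qquad\beta(v)=\inf_{\xi,u^*}\big[F(v,\xi,u^*)-\la v,\xi\ra\big].$$
With $g=\hat f_T(\cdot-p,\cdot-p^*)$ one has $h_{p^*}=f_S^*\square g^*$, and a change of variables shows that
$$h_{p^*}(p^*,p)=\la p^*,p\ra+\beta(p^*),\qquad(f_S+g)^*(p^*,p)=\la p^*,p\ra-\alpha(p^*).$$
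Exactness at $(p^*,p)$ means that the infimum $\beta(p^*)$ is attained, and the two domains intersect exactly when $\alpha(p^*)<+\infty$. By Proposition 1,
\begin{equation}\label{cstar}
(C^*_{p^*})\iff\alpha(p^*)<+\infty,\ \ \beta(p^*)=-\alpha(p^*)\ \mbox{ and $\beta(p^*)$ is attained.}
\end{equation}

Our first theorem needs no assumption on the type of the operators.\\

\textbf{Theorem 6.} {\it Let $f_S\in{\cal F}_S$, $f_T\in{\cal F}_T$ and let $U\subseteq X^*$ be nonempty and open. The following are equivalent:
\begin{enumerate}
\item[(i)] for every $p^*\in U$, $h_{p^*}$ is exact at $(p^*,p)$ and takes the value $\la p^*,p\ra$ there;
\item[(ii)] $(C^*_{p^*})$ holds for every $p^*\in U$, and $U\subseteq\cl R(M)$.
\end{enumerate}
They imply the following statements.
\begin{enumerate}
\item[(a)] There is a dense open subset $V$ of $U$ such that every pair in $X\times V$ which is monotonically related to $G(M)$ belongs to $G(M)$.
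\item[(b)] If $p^*\in U$ and every bounded sequence $(x_j)$ with $\dist(p^*,Mx_j)\to0$ has a weak cluster point in $X$, then $p^*\in R(M)$.
\item[(c)] If the nonempty bounded subsets of $D(M)$ are dentable, then for all $p^*$ in a dense $G_\delta$ subset of $U$ the inclusion $p^*\in Mx$ has exactly one solution $x$, and $\dist(p^*,Mx_j)\to0$ implies $x_j\to x$.
\end{enumerate}}

\textbf{Proof.} ``$(i)\Rightarrow(ii)$'' By Remark 2, $F$ satisfies the hypotheses of Proposition 5 with $Y=X$, and $\Gamma=G(M)\cap(X\times U)$. This gives $U\subseteq\cl R(M)$ as well as (a), (b) and (c). In view of \eqref{cstar}, it remains to prove that $\alpha=0$ on $U$.

Take $W$ and $n$ from Proposition 5(i), put $L=n\sup_{w\in W}\|w\|$ and consider the closed convex set
$$\Sigma=\{(v,x,u^*):\|x\|\leq n,\ \|u^*\|\leq n,\ P(v,x,u^*)\leq L\}.$$
By Remark 2, the set $E$ of those $v\in W$ which occur as first component of a point of $\Sigma$ is dense in $W$. In fact $E=W$. Given $w_0\in W$, choose successively $v_i\in E$ so close to $w_{i-1}$ that $w_i=2w_{i-1}-v_i\in W$. Then $w_0=\sum_{i\geq1}2^{-i}v_i$. If $(v_i,x_i,u_i^*)\in\Sigma$, the series $\sum_{i\geq1}2^{-i}(v_i,x_i,u_i^*)$ converges to a point of $\Sigma$, so $w_0\in E$.

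Now let $p^*\in U$ and $t_j=1/j$. For large $j$ the open set $(1-t_j)^{-1}(p^*-t_jW)$ lies in $U$, so it meets $R(M)$. Thus $p^*=(1-t_j)v_j+t_jw_j$ with $w_j\in W$ and $v_j\in Mx_j$ for some $x_j\in X$. We have $v_j\to p^*$, and $(x_j)$ is bounded because $\Phi$ is locally bounded. Since $w_j\in E$ and $P$ is convex,
$$\alpha(p^*)\leq(1-t_j)\la v_j-p^*,x_j\ra+t_j(L+n\|p^*\|)\longrightarrow0.$$

``$(ii)\Rightarrow(i)$'' Let $p^*\in U$. By \eqref{cstar}, $\beta(p^*)\leq0$ and this infimum is attained. Choose $(x_j,v_j)\in G(M)$ with $v_j\to p^*$. Since $\alpha$ is finite on $U$, the second inequality in \eqref{fitz} and Lemma 4 show that $(x_j)$ is bounded. The first inequality in \eqref{fitz} then gives, for all $\xi$ and $u^*$,
$$F(p^*,\xi,u^*)-\la p^*,\xi\ra\geq-\lim_j\la p^*-v_j,\xi-x_j\ra=0.$$
Hence $\beta(p^*)=0$.\hfill$\Box$\\

For operators of type (D) the value of $h_{p^*}$ need not be prescribed, and the representative functions may depend on $p^*$, as they do in \cite{BG}. This is our main result.\\

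\textbf{Theorem 7.} {\it Let $S$ and $T$ be of type (D) and let $U\subseteq X^*$ be nonempty and open. The following are equivalent:
\begin{enumerate}
\item[(i)] $U\subseteq R(\widetilde M)$;
\item[(ii)] for every $p^*\in U$, all pairs $(f_S,f_T)\in{\cal F}_S\times{\cal F}_T$ satisfy $(C^*_{p^*})$;
\item[(iii)] for every $p^*\in U$, some pair $(f_S,f_T)\in{\cal F}_S\times{\cal F}_T$ satisfies $(C_{p^*})$.
\end{enumerate}
If they hold, then
$$U\subseteq\cl R\big(S(p+\cdot)+T(\cdot)\big)$$
and the statements (a), (b), (c) of Theorem 6 are valid. Moreover, $V$ can be chosen such that $G(\overline M)$ and $G(\widetilde M)$ coincide in $X^{**}\times V$.}\\

\textbf{Proof.} By \eqref{split} and Proposition 3(ii), for every pair $(f_S,f_T)$ one has $F(v,\xi,u^*)\geq\la v,\xi\ra$, with equality exactly when $v-u^*\in\overline S(p+\xi)$ and $u^*\in\overline T\xi$. This is, in essence, the description of $R(\widetilde M)$ given in \cite{RM}.

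``$(i)\Rightarrow(ii)$'' By this observation every pair satisfies statement (i) of Theorem 6. That theorem yields (ii), the density of the range, and (a), (b), (c). Here $\Phi(v)=\widetilde M^{-1}v$ for $v\in U$. Since always $G(\widetilde M)\subseteq G(\overline M)$, the last assertion follows from Proposition 5(ii).

``$(ii)\Rightarrow(iii)$'' This is clear.

``$(iii)\Rightarrow(i)$'' Let $(f_S,f_T)$ satisfy $(C_{p^*})$. Restrict the two functions that define $h_{p^*}$ to $X^*\times X$, and let $h_0$ be the infimal convolution of these restrictions. Then $h_0$ is convex, not identically $+\infty$, and $h_0\geq h_{p^*}\geq(f_S+g)^*$ on $X^*\times X$, with $g$ as in Remark 2. As $f_S+g$ is proper, $h_0$ has a continuous affine minorant. So its norm lower semicontinuous hull is its biconjugate. For $(\eta,y^*)\in X^{**}\times X^*$, Proposition 3(ii), applied to $f_S^\circ\in{\cal F}_S$ and $f_T^\circ\in{\cal F}_T$, gives
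\begin{align*}
h_0^*(\eta,y^*)&=(f_S^\circ)^*(y^*,\eta)+(f_T^\circ)^*(p^*-y^*,\eta-p)\\
&\geq\la y^*,\eta\ra+\la p^*-y^*,\eta-p\ra=\la p^*,\eta\ra+\la y^*,p\ra-\la p^*,p\ra.
\end{align*}
Thus $h_0^{**}(p^*,p)\leq\la p^*,p\ra$. Since $h_{p^*}$ is norm lower semicontinuous at $(p^*,p)$ and $h_{p^*}\leq h_0$, we get $h_{p^*}(p^*,p)\leq\la p^*,p\ra$, i.e. $\beta(p^*)\leq0$. This infimum is attained, so $p^*\in R(\widetilde M)$ by the initial observation.\hfill$\Box$\\

Since $R(M)\subseteq R(\widetilde M)$, Theorem 7 together with statement (b) gives a surjectivity criterion.\\

\textbf{Corollary 8.} {\it Let $S$ and $T$ be of type (D) and let the bounded subsets of $(D(S)-p)\cap D(T)$ be relatively weakly compact. Then $R(S(p+\cdot)+T(\cdot))=X^*$ if and only if the equivalent statements of Theorem 7 hold with $U=X^*$.}\\

\textit{Remark 3.} In a reflexive space the hypotheses of Corollary 8 hold automatically, and one obtains \cite[Corollary 4]{BG}, hence also \cite[Theorems 5 and 8]{BG}. The pointwise statement \cite[Theorem 3]{BG} is contained in the proofs above. Indeed, $p^*\in R(M)$ implies $(C^*_{p^*})$ for all pairs by \eqref{fitz} and \eqref{cstar}, the proof of ``$(iii)\Rightarrow(i)$'' uses only one $p^*$, and $\widetilde M=M$ when $X$ is reflexive. Statement (a) has no counterpart in \cite{BG}.\\

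\textit{Remark 4.} For operators of type (D), the argument for \eqref{cluster} shows that $R(\widetilde M)$ is a countable union of closed sets. So it differs from its interior by a set of first category. By Theorem 7, $R(\widetilde M)\setminus\cl R(M)$ is therefore always of first category, and so is $R(\widetilde M)\setminus R(M)$ when $X$ has the Radon--Nikod\'ym property. In particular, $R(M)$ is dense as soon as $(C_{p^*})$ can be satisfied for a residual set of points $p^*$.\\

We turn to the sharpness of Theorem 7. Call a triple $(S,T,p)$ \textit{regular} if statement (iii) of that theorem holds with $U=X^*$.\\

\textbf{Corollary 9.} {\it
\begin{enumerate}
\item[(i)] A maximal monotone operator $S$ is of type (D) if and only if $R(M)$ is dense for all regular triples $(S,T,p)$ with $T$ of type (D).
\item[(ii)] $X$ has the Radon--Nikod\'ym property if and only if $R(M)$ is residual for all regular triples with $S$ and $T$ of type (D).
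\item[(iii)] $X$ is reflexive if and only if $R(M)=X^*$ for all regular triples with $S$ and $T$ of type (D).
\end{enumerate}}

\textbf{Proof.} The three ``only if'' parts follow from Theorem 7. For the converse in (i), note that $J$ has the continuous representative function $(x,x^*)\mapsto\frac12\|x\|^2+\frac12\|x^*\|^2$. By Proposition 1 all triples $(S,J,p)$ are regular, and Proposition 3(iii) applies.

For the other two converses take $S=0$, $T=N_C$ and $p=0$, where $C$ is nonempty, bounded, closed and convex. Each $v\in X^*$ attains its supremum on the weak$^*$ closure of $C$ in $X^{**}$ at some $\xi$, and then $v\in\widetilde M\xi$. So the triple is regular by Theorem 7, while $R(M)$ consists of the functionals that attain their supremum on $C$. It remains to use Proposition 2, with $C=B_X$ in the case of (iii).\hfill$\Box$\\

The next example shows that the open set in Theorem 7(i) can be replaced neither by a single point nor by a dense set.\\

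\textit{Example 1.} Let $X=c_0\times c_0$, $p=0$ and $a=(1/n)_{n\geq1}$, products of sequences being taken coordinatewise. The closed affine subspaces $C=c_0\times\{a\}$ and $D=\{(x,ax):x\in c_0\}$ are disjoint. Take $S=N_C$ and $T=N_D$. Then $R(M)=\emptyset$. As $\dom\varphi_S\subseteq C\times X^*$ and $\dom\varphi_T\subseteq D\times X^*$, the condition $(C_{p^*})$ fails for all $p^*$ and all pairs.

On the other hand, $S$ and $T$ take on their domains the constant values $\{0\}\times\ell^1$ and $\{(ab,-b):b\in\ell^1\}$. Put $\xi=((1,1,\dots),a)\in X^{**}$. Then $\xi-z$ annihilates the first of these subspaces for $z\in C$, and the second for $z\in D$. Hence $\widetilde M\xi$ contains their sum $a\ell^1\times\ell^1$, which is dense in $X^*$.\\

Statement (a) cannot be improved to maximal monotonicity, even for a surjective sum in the plane.\\

\textit{Example 2.} Let $Z\subseteq\R$ be nonempty, closed and nowhere dense. The set $Q$ of finite left endpoints of the components of $\R\setminus Z$ is countable and dense in $Z$. For $q\in Q$ let $(q,r_q)$ be the corresponding component, and choose $\mu_q>0$ with $\sum_q\mu_q<+\infty$. Put $m(t)=t+\sum_{q<t}\mu_q$. Let $b(t)=\mu_q/(t-q)$ if $t\in(q,r_q)$ for some $q\in Q$, and $b(t)=0$ otherwise. Consider in $\R^2\times\R^2$ the two families of points
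$$\big((m(t),0),(t,-b(t))\big),\ t\in\R,\qquad\big((m(q)+\varepsilon,\varepsilon^2),(q+\varepsilon,0)\big),\ q\in Q,\ 0<\varepsilon<r_q-q.$$
Each family is monotone, because $m$ increases and $m(q)<m(q)+\varepsilon<m(q+\varepsilon)$. For one point from each family the monotonicity product is
$$(m(t)-m(q)-\varepsilon)(t-q-\varepsilon)+\varepsilon^2b(t).$$
Both terms are nonnegative unless $t=q+\tau$ with $0<\tau<\varepsilon$. In that case the sum equals $(\mu_q+\tau-\varepsilon)(\tau-\varepsilon)+\varepsilon^2\mu_q/\tau\geq-\mu_q\varepsilon+\mu_q\varepsilon=0$. So both families lie in the graph of a maximal monotone operator $S$. With $T=N_{\R\times\{0\}}$ we have $\{t\}\times\R\subseteq(S+T)(m(t),0)$ for all $t$, so $S+T$ is surjective.

Let $q\in Q$ and $(t,s)\in S(x,0)$. Comparison with the first family gives $x\leq m(q)$ if $t<q$, and $x\geq m(q)+\mu_q$ if $t>q$. If $t=q$, comparison with the second family gives $-\varepsilon(x-m(q)-\varepsilon)-\varepsilon^2s\geq0$ for all small $\varepsilon>0$, so again $x\leq m(q)$. Therefore, for every $s'\in\R$, the pair $\big((m(q)+\mu_q/2,0),(q,s')\big)$ is monotonically related to $G(S+T)$ and does not belong to its closure. Thus the closure of $S+T$ is not maximal monotone. Moreover, any open set $V$ as in (a) misses $Q\times\R$, hence all of $Z\times\R$.\\

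\textit{Remark 5.} Let $X_0$ be nonreflexive and, with $S$ and $T$ from Example 2, consider the operators $S\times J$ and $T\times0$ on $\R^2\times X_0$. They are of type (D) and satisfy Theorem 7(i) with $p=0$ on the whole dual. Their sum is neither surjective nor maximal monotone. So Theorem 7 covers sums to which no qualification condition that ensures maximality, such as those in \cite{MAS, VZ, Yao}, can apply.

\section{Applications}

\subsection{When both operators are subdifferentials}

Let $f,g:X\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. The shift by $p$ can be absorbed in $f$, so we take $p=0$. In \cite[Corollary 17]{BG} two infimal convolutions are required to be lower semicontinuous and exact. It turns out that finiteness and exactness of one of them suffice. In the language of optimization, dual attainment with finite value for an open set of linear perturbations forces primal feasibility and a zero duality gap.\\

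\textbf{Corollary 10.} {\it If $f^*\square g^*$ is finite and exact at all points of a nonempty open set $U\subseteq X^*$, then $\dom f\cap\dom g\neq\emptyset$, $(f+g)^*=f^*\square g^*$ on $U$ and $U\subseteq\cl R(\partial f+\partial g)$. If the bounded subsets of $D(\partial f)\cap D(\partial g)$ are relatively weakly compact, then $\partial f+\partial g$ is surjective if and only if $f^*\square g^*$ is finite and exact everywhere.}\\

\textbf{Proof.} Put $\phi=f^*\square g^*$. The closed sets
$$\{v\in X^*:f^*(v-u^*)+g^*(u^*)\leq n\mbox{ for some }u^*\in nB_{X^*}\},\quad n\geq1,$$
cover $U$. So the convex function $\phi$ is bounded above on some ball, and it is therefore continuous and subdifferentiable on $U$. Let $v\in U$, $\xi\in\partial\phi(v)$ and $\phi(v)=f^*(v-u^*)+g^*(u^*)$. Then $\xi\in\partial f^*(v-u^*)\cap\partial g^*(u^*)$. Since $\partial f^*$ and $\partial g^*$ are monotone extensions of $(\partial f)^{-1}$ and $(\partial g)^{-1}$, we get $v\in\overline{\partial f}\,\xi+\overline{\partial g}\,\xi$.

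Thus Theorem 7 applies and gives $U\subseteq\cl R(\partial f+\partial g)$. In particular, $\dom f\cap\dom g\neq\emptyset$. For the representative functions $f(x)+f^*(x^*)$ and $g(x)+g^*(x^*)$ one has $\alpha=\phi-(f+g)^*$ on $U$, and $\alpha$ vanishes there by the proof of Theorem 6. In the last assertion, sufficiency follows from Corollary 8. For necessity, if $v-u^*\in\partial f(x)$ and $u^*\in\partial g(x)$, then Young's inequality shows that the infimum $\phi(v)$ is finite and attained at $u^*$.\hfill$\Box$

\subsection{When several operators are composed with linear mappings}

For $i=1,\dots,m$ let $Y_i$ be a Banach space, $A_i:X\to Y_i$ a continuous linear mapping and $T_i:Y_i\rightrightarrows Y_i^*$ a maximal monotone operator of type (D). Put
$$N=\sum_{i=1}^mA_i^*T_iA_i,\qquad\widetilde N=\sum_{i=1}^mA_i^*\overline{T_i}A_i^{**}.$$

\textbf{Corollary 11.} {\it One has $\inte R(\widetilde N)\subseteq\cl R(N)$. The statements (a), (b), (c) of Theorem 6 hold with $N$ in place of $M$ and $U=\inte R(\widetilde N)$.}\\

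\textbf{Proof.} We may assume that $U\neq\emptyset$. Let $Y=Y_1\times\dots\times Y_m$. Define $F(v,\xi,y^*)=\sum_i\varphi_{T_i}^*(y_i^*,A_i^{**}\xi)$ if $\sum_iA_i^*y_i^*=v$, and $F(v,\xi,y^*)=+\infty$ otherwise. This function is convex, and it is weak$^*$ lower semicontinuous because adjoint mappings are weak$^*$ continuous. On its domain,
$$F(v,\xi,y^*)-\la v,\xi\ra=\sum_{i=1}^m\big[\varphi_{T_i}^*(y_i^*,A_i^{**}\xi)-\la y_i^*,A_i^{**}\xi\ra\big].$$
By Proposition 3, \eqref{min} holds on $U$ and $\Gamma=G(N)\cap(X\times U)$. Now apply Proposition 5.\hfill$\Box$\\

As a byproduct we obtain a test for the maximality of a sum which is modelled on Rockafellar's surjectivity theorem and is carried out entirely in the bidual.\\

\textbf{Corollary 12.} {\it Let $S$ and $T$ be maximal monotone of type (D). If $\overline S+\overline T+\overline J(\cdot-x)$ is surjective for every $x\in X$, then $S+T$ is maximal monotone of type (D).}\\

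\textbf{Proof.} By Corollary 11, $S+T+J(\cdot-x)$ has dense range for every $x\in X$. By Proposition 3(iii), $\cl G(S+T)$ is then the graph of a maximal monotone operator of type (D). Let $(x,v)$ belong to this closure, and write $v=s^*+t^*+w$ with $s^*\in\overline S\xi$, $t^*\in\overline T\xi$ and $w\in\overline J(\xi-x)$. The pair $(\xi,s^*+t^*)$ is monotonically related to $G(S+T)$, hence to its closure, so $\la w,\xi-x\ra\leq0$. Proposition 3(ii) gives $\la w,\xi-x\ra=\frac12\|w\|^2+\frac12\|\xi-x\|^2$. Thus $w=0$ and $\xi=x$, and the maximality of $S$ and $T$ yields $v\in Sx+Tx$.\hfill$\Box$

\end{document}
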